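# Distribution-Free Steering of Linear Systems with Multiplicative Noise: A Sharp Factor of Two for Randomized Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how far a controller can outperform a covariance-based design when only two moments of the noise are known. We consider fully observed discrete-time linear systems with multiplicative and additive noise. The noise has zero conditional mean and a known bound on its conditional covariance. Its law may depend on the past, but not on the controller's current random draw. For every such system and quadratic cost, we construct a noise under which no causal policy, even a nonlinear and randomized one, has a geometric mean cost below the optimal expected cost at *half* the noise covariance. For time-invariant systems, the same comparison holds between the almost sure growth rate and the optimal mean-square rate. The factor of two is sharp. For fully actuated systems with one noise source, whose input matrix is a multiple of the nominal one, it is attained by a linear feedback randomized according to the semicircle law. In particular, the least Shannon control capacity of a scalar actuator with a given signal-to-noise ratio is $\frac12\log(1+2\,\mathrm{SNR})$. Finally, we show that i.i.d. noise yields a corresponding stabilization bound when only the actuator gains are noisy, but not for general systems.

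## I. Introduction

In this paper, we study the limits of feedback for linear systems whose coefficients are perturbed by noise of unknown distribution. Our starting point is the covariance steering (CS) problem of Balci and Bakolas [1]. Two features of that work motivate ours. First, its design uses only two moments of the noise, and so applies to every distribution that shares them. Second, it gives an instance in which the target covariance is assigned by a randomized policy. There, randomization adds spread, and it is not needed when the covariance only has to be small.

Under multiplicative noise, however, the covariance can be dominated by rare trajectories. The state may even converge almost surely while its covariance diverges [2]. An infeasible CS problem therefore does not, by itself, show that a typical trajectory cannot be controlled. We determine how large this discrepancy can be for a controller that must work for all conditional noise distributions with the given moments. The answer is a factor of two in the noise covariance, and gaining it requires randomization.

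*Literature Review:* Covariance assignment originates in [3], and finite horizon CS with additive noise was developed in [4], [5]. Multiplicative noise is treated in [1], [6]. An exact semi-definite program (SDP) over randomized policies is given in [7]. For convex quadratic criteria in expectation, affine policies are optimal whatever the noise distribution [8]. The mean-square stabilization threshold goes back to [9]. It has a closed form for single-input plants with a noisy actuator [10], and the optimal mean-square rate is studied in [11]. These results concern second moments of the state.

The closest work on weaker notions of stability is that of Ranade and Sahai [12]. For a scalar plant whose i.i.d. actuator gain has a *known* law, they characterize logarithmic stabilizability by a Shannon control capacity. This capacity is infinite when the law has a nonzero atom, so for a known law the gain over mean-square design is unbounded. Some vector extensions of control capacity appear in [13]. We are not aware of an earlier determination of the least capacity under moment constraints, or of a converse of the present kind for randomized control of general vector systems.

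Our proofs use several classical tools. These are analytic martingales [14], the cosine estimate from the theory of conjugate functions [15], and the logarithmic potential of the semicircle law [16]. In the special case without input noise, our least favorable law is the arcsine law, whose extremal moment properties are known in potential theory [17].

*Main Contributions:* We allow the noise law to depend on the past, as made precise in Section II. First, we construct one noise against which no policy beats the mean-square optimum at half the covariance. This holds for the geometric mean of a finite horizon cost (Theorem 1) and, for time-invariant systems, for the almost sure growth rate (Theorem 2). The constant does not depend on the dimensions, the horizon or the number of noise sources.

Second, we solve the growth rate problem exactly for fully actuated systems with one noise source and proportional input matrices (Theorem 3). For these systems, randomization doubles the noise variance that can be tolerated, so the constant is optimal. This also gives the least Shannon control capacity (Corollary 2).

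Third, for arbitrary time-invariant plants with independently perturbed actuator gains, we obtain a stabilization converse under i.i.d. noise (Theorem 4).

*Organization of the Paper:* Section II describes the model and the two problems. Section III contains the results and their proofs. Section IV gives examples that delimit their scope, and Section V concludes.

## II. Problem Formulation

### A. Notation

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, and $\preceq$ for the Löwner order. For $P\succeq0$, we set $\|x\|_P^2=x^\top Px$. The conjugate transpose of $v$ is $v^*$. Logarithms are natural, and $0^{-\theta}=\infty$ for $\theta>0$. A sequence $x_k$ is bounded in probability if $\sup_k\mathbb P(\|x_k\|>t)\to0$ as $t\to\infty$. Throughout,
$$\kappa(\theta):=\frac1{\cos(4\pi\theta)},\qquad 0<\theta<\tfrac18 .$$
Note that $\log\kappa(\theta)=O(\theta^2)$ as $\theta\to0$.

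### B. Problem Setup and Formulation

The systems of interest are
$$x_{k+1}=f_{k,0}(x_k,u_k)+\sum_{\ell=1}^M\xi_{k,\ell}\,f_{k,\ell}(x_k,u_k),\tag{1}$$
where $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$, $x_0$ is given, and $f_{k,\ell}(x,u)=A_{k,\ell}x+B_{k,\ell}u+d_{k,\ell}$. This includes the state-multiplicative, control-multiplicative and additive terms of [1]. A random initial state with given moments is represented by one preliminary uncontrolled step.

Let $h_k=(x_0,u_0,\xi_0,\dots,x_k)$ be the history. A *policy* is a sequence of Borel maps $u_k=\pi_k(h_k,v_0,\dots,v_k)$. Here $v_k$ is uniform on $[0,1]$ and independent of everything generated before it. We denote the set of policies by $\Pi$. The deterministic policies, which ignore the $v_k$, form the subset $\Pi^{\rm d}$.

A *noise* is a sequence $\nu$ of Borel kernels. Given $(h_k,v_0,\dots,v_k)$, the vector $\xi_k\in\mathbb R^M$ has law $\nu_k(\cdot\mid h_k)$. The noise has *intensity* $s$ if, for all $k$ and $h_k$,
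$$\int\xi\,\nu_k(d\xi\mid h_k)=0,\qquad \int\xi\xi^\top\nu_k(d\xi\mid h_k)\preceq sI_M.\tag{2}$$
The set of noises of intensity one is denoted by $\mathcal N$. Other intensities reduce to this one by rescaling $f_{k,\ell}$ for $\ell\ge1$.

**Remark 1.** The class $\mathcal N$ contains the i.i.d. noises of [1]. It also allows the shape of the distribution to vary with the operating point. The covariance upper bounds of [1] hold throughout $\mathcal N$, because their derivation needs only (2).

For a horizon $N$, a target $\mu_{\rm d}$ and weights $Q_k,R_k\succeq0$, the cost is
$$J=\sum_{k=0}^{N-1}\big(\|x_k\|_{Q_k}^2+\|u_k\|_{R_k}^2\big)+\|x_N-\mu_{\rm d}\|_{Q_N}^2 .$$
We measure its typical size by the geometric mean $\exp\mathbb E\log J$, which we take to be infinite if $\mathbb E\log^+J=\infty$.

**Problem 1 (Finite Horizon Steering).** Determine
$$\mathcal J:=\inf_{\pi\in\Pi}\ \sup_{\nu\in\mathcal N}\ \exp\mathbb E\log J .$$

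For the infinite horizon, we consider the time-invariant system
$$x_{k+1}=A_0x_k+B_0u_k+\sum_{\ell=1}^M\xi_{k,\ell}(A_\ell x_k+B_\ell u_k).\tag{3}$$
Lower bounds for (3) remain valid when additive sources are appended, since (2) allows those sources to vanish.

**Problem 2 (Almost Sure Growth).** Determine
$$\Gamma:=\inf_{\pi\in\Pi}\ \sup_{x_0\in\mathbb R^n,\ \nu\in\mathcal N}\ \operatorname{ess\,sup}\ \limsup_{k\to\infty}\|x_k\|^{2/k}.$$

We write $\mathcal J^{\rm d}$ and $\Gamma^{\rm d}$ for the corresponding values over $\Pi^{\rm d}$.

**Remark 2.** Requiring the conditional covariance to equal $I_M$ does not change $\Gamma$. Suppose that $\nu_k$ has covariance $C\preceq I_M$. With probability $\eta_k>0$, replace its draw by a centered Gaussian with covariance $(I_M-(1-\eta_k)C)/\eta_k$. The new covariance is $I_M$. If $\sum_k\eta_k\le\varepsilon$, the two closed loops can be coupled to agree forever with probability at least $1-\varepsilon$. Hence every almost sure lower bound below holds, with probability at least $1-\varepsilon$, for a noise whose covariance is exactly $I_M$.

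## III. Main Results

We compare Problems 1 and 2 with their mean-square counterparts at intensity $s$. Set $V_N^s(x)=\|x-\mu_{\rm d}\|_{Q_N}^2$. Given $V^s_{k+1}(x)=\|Gx+g\|^2$, define
$$V_k^s(x)=\min_u\Big\{\|x\|_{Q_k}^2+\|u\|_{R_k}^2+\|Gf_{k,0}(x,u)+g\|^2+s\sum_{\ell=1}^M\|Gf_{k,\ell}(x,u)\|^2\Big\}.\tag{4}$$
This is a least squares problem. Thus $V_k^s$ is again the squared norm of an affine function, and a minimizer can be chosen affine in $x$. By dynamic programming, $V(s):=V_0^s(x_0)$ is the least expected cost over $\Pi$ under centered i.i.d. noise of covariance $sI_M$.

For (3), let $\rho(s)$ be the largest $r\ge0$ for which some $P\succeq0$ with $\operatorname{tr}P=1$ satisfies
$$\|A_0x+B_0u\|_P^2+s\sum_{\ell=1}^M\|A_\ell x+B_\ell u\|_P^2\ \ge\ r\|x\|_P^2\quad\text{for all }x,u.\tag{5}$$
The maximum exists by compactness, and (5) is a linear matrix inequality for fixed $r$. The number $\rho(s)$ is the optimal mean-square growth factor. Indeed, (5) shows that it cannot be improved, and the proof of Proposition 1 recalls why linear feedback approaches it.

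Both problems reduce to the same one-step problem. Fix $s>0$.

- For Problem 1, let $C_k$ be the running cost accumulated before time $k$, and set $Y_k=C_k+V_k^s(x_k)$. Then $Y_0=V(s)$ and $Y_N=J$. With $G,g$ as in (4), put
$$z_0(u)=\big(C_k^{1/2},\,Q_k^{1/2}x_k,\,R_k^{1/2}u,\,Gf_{k,0}(x_k,u)+g\big),\qquad z_\ell(u)=\big(0,0,0,Gf_{k,\ell}(x_k,u)\big),\quad \ell\ge1 .$$
- For Problem 2 with $\rho(s)>0$, let $P$ attain $\rho(s)$ in (5), and set $Y_k=\rho(s)^{-k}\|x_k\|_P^2$. For $\ell=0,\dots,M$, put
$$z_\ell(u)=\rho(s)^{-(k+1)/2}P^{1/2}(A_\ell x_k+B_\ell u).$$

In both cases, the affine maps $z_\ell$ are determined by $h_k$, and
$$Y_{k+1}=\Big\|z_0(u_k)+\sum_{\ell=1}^M\xi_{k,\ell}z_\ell(u_k)\Big\|^2,\qquad Y_k\le\min_u\Big\{\|z_0(u)\|^2+s\sum_{\ell=1}^M\|z_\ell(u)\|^2\Big\}.\tag{6}$$

We first record an elementary baseline against which randomization is measured. Its proof uses a two-point splitting similar to the rank-one decomposition of [18].

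**Proposition 1.** *We have $\mathcal J^{\rm d}=V(1)$ and $\Gamma^{\rm d}=\rho(1)$.*

*Proof.* Take $s=1$. The affine minimizers in (4) make $Y_k$ a supermartingale under every $\nu\in\mathcal N$. Hence $\exp\mathbb E\log J\le\mathbb EJ\le V(1)$.

Next, let $r>\rho(1)$ and $F_\ell=[A_\ell\ B_\ell]$. Partition $Z\succeq0$ according to $(x,u)$. The convex cone of matrices $rZ_{xx}-\sum_{\ell=0}^MF_\ell ZF_\ell^\top$ contains a positive definite element. Otherwise, a separating hyperplane would give a solution $P$ of (5) for this $r$. For the corresponding $Z$ we have $Z_{xx}\succ0$. By the Schur complement, $K=Z_{ux}Z_{xx}^{-1}$ satisfies
$$\sum_{\ell=0}^M(A_\ell+B_\ell K)Z_{xx}(A_\ell+B_\ell K)^\top\preceq rZ_{xx}.$$
The policy $u_k=Kx_k$ therefore gives $\mathbb E\|x_k\|^2=O(r^k)$ under every $\nu\in\mathcal N$. Markov's inequality and the Borel–Cantelli lemma yield $\Gamma^{\rm d}\le r$.

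For the lower bounds, fix vectors $z_0,\dots,z_M$ and let $S_j=z_0+\sum_{\ell=1}^j\xi_\ell z_\ell$. If $z_j\ne0$, the equation
$$\|S_{j-1}+\xi z_j\|^2=\|S_{j-1}\|^2+\|z_j\|^2$$
has two real roots with product $-1$. Draw $\xi_j$ from the centered law on these roots, which has variance one. If $z_j=0$, draw a random sign. Then $\xi$ has mean zero and covariance $I_M$, and $\|S_M\|^2=\sum_\ell\|z_\ell\|^2$ surely.

For a deterministic policy, $u_k$ is a function of $h_k$, so this construction may be applied to the vectors $z_\ell(u_k)$. By (6), $Y_{k+1}\ge Y_k$ for all $k$. This gives $J\ge V(1)$ in Problem 1. In Problem 2 it gives $\|x_k\|_P^2\ge\rho(1)^k\|x_0\|_P^2$, and we choose $x_0$ with $Px_0\ne0$. ∎

### A. A Noise That Works Against All Inputs

Against a randomized policy, the noise law must be chosen without knowing $u_k$. Two-point laws are then unsuitable, because the controller may guess the outcome and cancel the state exactly. We use complex analysis to construct a law that works for all inputs at once.

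**Lemma 1.** *Let $\alpha,\beta\in\mathbb C$ with $|\alpha|^2+|\beta|^2=1$ and $\beta\ne0$. Let $\omega$ be uniform on the unit circle, and set*
$$a=\frac{\omega+\alpha}{1+\bar\alpha\omega},\qquad \xi=\sqrt2\,\operatorname{Re}\frac{a-\alpha}{\beta}.$$
*Then $|a|=1$, $\mathbb E\xi=0$ and $\mathbb E\xi^2=1$. Moreover, for all $\tau,\zeta_0,\zeta_1\in\mathbb C$ and $0<\theta<\frac18$,*
$$\mathbb E\big|\tau+a(\zeta_0+\xi\zeta_1)\big|^{-2\theta}\le\kappa(\theta)\Big|\tau+\alpha\zeta_0+\frac{\beta}{\sqrt2}\zeta_1\Big|^{-2\theta}.\tag{7}$$

*Proof.* The map $\omega\mapsto a$ is an automorphism of the unit disc and is holomorphic near its closure. The mean value property gives $\mathbb Ea=\alpha$ and $\mathbb E(a-\alpha)^2=0$. Also, $\mathbb E|a-\alpha|^2=1-|\alpha|^2=|\beta|^2$. The moments of $\xi$ follow, using $2(\operatorname{Re}w)^2=|w|^2+\operatorname{Re}w^2$.

On the circle, $\bar a=1/a$. Hence
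$$a\xi=\frac1{\sqrt2}\Big(\frac{a(a-\alpha)}{\beta}+\frac{1-\bar\alpha a}{\bar\beta}\Big).$$
The right side is a quadratic polynomial in $a$, and it equals $\beta/\sqrt2$ at $a=\alpha$. Thus $\tau+a(\zeta_0+\xi\zeta_1)$ extends to a holomorphic function $\varphi(\omega)$ with
$$\varphi(0)=\tau+\alpha\zeta_0+\beta\zeta_1/\sqrt2 .$$
We may assume $\varphi(0)\ne0$. Since $\varphi$ is a polynomial of degree at most two in $a$, there are $r_1,r_2\in\mathbb C$ such that
$$\frac{\varphi(\omega)}{\varphi(0)}=\frac{(1-r_1\omega)(1-r_2\omega)}{(1+\bar\alpha\omega)^2}.$$

If $|r_i|>1$, replace $r_i$ by $1/\bar r_i$. On the circle, this divides $|1-r_i\omega|$ by $|r_i|$. After these replacements, $|\varphi/\varphi(0)|\ge e^{\operatorname{Re}\psi}$ on the circle, where
$$\psi(\omega)=\log(1-r_1\omega)+\log(1-r_2\omega)-2\log(1+\bar\alpha\omega)$$
with principal branches. In the open disc, $\psi$ is holomorphic, $\psi(0)=0$ and $|\operatorname{Im}\psi|\le2\pi$. For $0<t<1$, the mean value property gives
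$$1=\operatorname{Re}\,\mathbb E\,e^{-2\theta\psi(t\omega)}\ \ge\ \cos(4\pi\theta)\ \mathbb E\,e^{-2\theta\operatorname{Re}\psi(t\omega)}.$$
Letting $t\uparrow1$ and using Fatou's lemma proves (7). ∎

The factor $1/\sqrt2$ in (7) is the source of the factor of two. The next lemma shows that nothing further is lost with many states and many noise sources. Its proof uses a different complex structure for each source, together with a potential that is compatible with all of them.

**Lemma 2.** *Let $z_0,\dots,z_M$ be affine maps from $\mathbb R^m$ to a Euclidean space $H$, and let*
$$Y=\min_u\Big\{\|z_0(u)\|^2+\frac12\sum_{\ell=1}^M\|z_\ell(u)\|^2\Big\}.$$
*There is a random vector $\xi\in\mathbb R^M$ with $\mathbb E\xi=0$ and $\mathbb E\xi\xi^\top\preceq I_M$ such that, for all $u\in\mathbb R^m$ and $0<\theta<\frac18$,*
$$\mathbb E\Big\|z_0(u)+\sum_{\ell=1}^M\xi_\ell z_\ell(u)\Big\|^{-2\theta}\le\kappa(\theta)^M\,Y^{-\theta}.\tag{8}$$
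*Its law is a Borel function of the coefficients of the maps. It is unchanged if all the maps are multiplied by the same positive number.*

*Proof.* If $Y=0$, take $\xi=0$. Otherwise, let $u^\circ$ be the minimizer of least norm and set
$$y_0=\frac{z_0(u^\circ)}{\sqrt Y},\qquad y_\ell=\frac{z_\ell(u^\circ)}{\sqrt{2Y}}\quad(\ell\ge1).$$
Then $\sum_{\ell=0}^M\|y_\ell\|^2=1$. The normal equations give
$$\langle y_0,z_0(u)\rangle+\frac1{\sqrt2}\sum_{\ell=1}^M\langle y_\ell,z_\ell(u)\rangle=\sqrt Y\quad\text{for every }u.\tag{9}$$
By appending a zero coordinate if necessary, we may assume that $\dim H=2d$.

*Step 1: Construction.* We define $\xi_j$ and auxiliary vectors $p_j\in H$ successively, starting from $p_0=y_0$. If $y_j=0$, set $\xi_j=0$ and $p_j=p_{j-1}$.

Otherwise, apply the Gram–Schmidt process to $y_j$, $p_{j-1}$ and the standard basis, discarding dependent vectors. Pairing consecutive basis vectors identifies $H$ with $\mathbb C^d$, with $\langle v,w\rangle=\operatorname{Re}(v^*w)$. Under this identification, $p_{j-1}$ and $y_j$ are complex multiples of the first unit vector $e$. Write
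$$p_{j-1}=\sigma\bar\alpha e,\qquad y_j=\sigma\bar\beta e,\qquad \sigma=\big(\|p_{j-1}\|^2+\|y_j\|^2\big)^{1/2}.$$
Draw $(a,\xi_j)$ as in Lemma 1, with a fresh $\omega$, and set $p_j=\sigma\bar a e$.

In both cases, $\|p_j\|^2=\|p_{j-1}\|^2+\|y_j\|^2$. Hence $\|p_M\|=1$. Given the earlier draws, $\xi_j$ has mean zero and variance zero or one. Thus $\mathbb E\xi=0$ and $\mathbb E\xi\xi^\top\preceq I_M$. The construction is Borel and uses only $y_0,\dots,y_M$. In particular, it depends neither on $u$ nor on a common scale.

*Step 2: A potential.* Fix $u$, write $z_\ell=z_\ell(u)$, and let $S_j=z_0+\sum_{\ell=1}^j\xi_\ell z_\ell$. Define
$$\Phi_j=\max_{U}\Big\{\langle p_j,US_j\rangle+\frac1{\sqrt2}\sum_{\ell>j}\langle y_\ell,Uz_\ell\rangle\Big\},$$
where $U$ ranges over the real orthogonal group of $H$. Taking $U=I$ and using (9) gives $\Phi_0\ge\sqrt Y$. Since $\|p_M\|=1$, we have $\Phi_M=\|S_M\|$. It therefore suffices to prove
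$$\mathbb E\big[\Phi_j^{-2\theta}\mid\text{the first }j-1\text{ steps}\big]\le\kappa(\theta)\,\Phi_{j-1}^{-2\theta}.\tag{10}$$

*Step 3: Proof of (10).* If $y_j=0$, then $\Phi_j=\Phi_{j-1}$. Otherwise, condition on the first $j-1$ steps and let $U$ attain $\Phi_{j-1}$. In the complex coordinates of step $j$, put
$$\tau=\frac1{\sqrt2}\sum_{\ell>j}y_\ell^*(Uz_\ell),\qquad \zeta_0=\sigma e^*(US_{j-1}),\qquad \zeta_1=\sigma e^*(Uz_j).$$
These numbers do not depend on the fresh $\omega$, and
$$0\le\Phi_{j-1}=\operatorname{Re}\big(\tau+\alpha\zeta_0+\beta\zeta_1/\sqrt2\big).$$
For every real $\vartheta$, the map $v\mapsto\exp(i\vartheta)\,Uv$ is orthogonal, so it is a candidate in the maximum defining $\Phi_j$. Since $\xi_j$ is real, maximizing over $\vartheta$ gives
$$\Phi_j\ge|\tau+a(\zeta_0+\xi_j\zeta_1)|.$$
Now (10) follows from (7). ∎

### B. The Factor of Two

**Theorem 1.** *For every system (1) and cost $J$, there is a noise $\nu^\star\in\mathcal N$ under which every policy $\pi\in\Pi$ satisfies*
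$$\mathbb E\,J^{-\theta}\le\kappa(\theta)^{NM}\,V(\tfrac12)^{-\theta},\qquad0<\theta<\tfrac18,\tag{11}$$
*and $\exp\mathbb E\log J\ge V(\frac12)$. Consequently,*
$$V(\tfrac12)\le\mathcal J\le V(1).$$

*Proof.* Take $s=\frac12$ in (6). Let $\nu_k^\star(\cdot\mid h_k)$ be the law that Lemma 2 assigns to the maps $z_\ell$. Given $(h_k,v_0,\dots,v_k)$, the input $u_k$ is fixed and $\xi_k$ has this law. By (6) and (8),
$$\mathbb E\big[Y_{k+1}^{-\theta}\mid h_k,v_0,\dots,v_k\big]\le\kappa(\theta)^MY_k^{-\theta}.\tag{12}$$
Iterating proves (11).

If $V(\frac12)>0$, then (11) makes the negative part of $\log J$ integrable. Jensen's inequality gives
$$\mathbb E\log J\ \ge\ -\frac1\theta\log\mathbb EJ^{-\theta}\ \ge\ \log V(\tfrac12)-\frac{NM}{\theta}\log\kappa(\theta).$$
The last term vanishes as $\theta\to0$. The upper bound follows from Proposition 1. ∎

The noise $\nu^\star$ is fixed before the policy. The bound therefore applies even to a controller that knows $\nu^\star$.

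Theorem 1 gives a meaning to infeasibility in CS. Let $\mathcal S(s)$ be the set of matrices $\Sigma$ for which some policy achieves
$$\mathbb E(x_N-\mu_{\rm d})(x_N-\mu_{\rm d})^\top\preceq\Sigma$$
under centered i.i.d. Gaussian noise of covariance $sI_M$. This is the relaxed constraint of [1], with any terminal bias charged to $\Sigma$ instead of being prohibited.

**Corollary 1.** *Let $\Sigma_{\rm d}\succ0$ and $\Delta=(x_N-\mu_{\rm d})^\top\Sigma_{\rm d}^{-1}(x_N-\mu_{\rm d})$. If $\Sigma_{\rm d}$ is outside the closure of $\mathcal S(\frac12)$, then there is a noise in $\mathcal N$ under which $\exp\mathbb E\log\Delta>1$ for every $\pi\in\Pi$.*

*Proof.* The set $\mathcal S(\frac12)$ is convex, since two policies can be mixed by an initial coin toss. It is also closed under adding positive semi-definite matrices. Strict separation therefore gives $Q\succeq0$ with
$$1=\operatorname{tr}(Q\Sigma_{\rm d})<\inf_{\Sigma\in\mathcal S(1/2)}\operatorname{tr}(Q\Sigma).$$
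For $J=\|x_N-\mu_{\rm d}\|_Q^2$, the infimum equals $V(\frac12)$. The matrix $\Sigma_{\rm d}^{1/2}Q\Sigma_{\rm d}^{1/2}$ has trace one, so $Q\preceq\Sigma_{\rm d}^{-1}$ and $\Delta\ge J$. Now apply Theorem 1. ∎

Over an infinite horizon, the lower bound holds for almost every trajectory.

**Theorem 2.** *Consider (3), and let $P$ attain $\rho(\frac12)$ in (5). There is a noise $\nu^\star\in\mathcal N$, whose law at time $k$ depends only on $x_k$, with the following property. For every $\pi\in\Pi$ and every $x_0$ with $Px_0\ne0$,*
$$\liminf_{k\to\infty}\|x_k\|^{2/k}\ge\rho(\tfrac12)\quad\text{almost surely}.$$
*Consequently,*
$$\rho(\tfrac12)\le\Gamma\le\rho(1).$$

*Proof.* We may assume $\rho(\frac12)>0$. Define $\nu^\star$ as in Theorem 1, using the maps $z_\ell$ of Problem 2. By the scale invariance in Lemma 2, the law depends only on $x_k$. Iterating (12) gives
$$\mathbb E\,Y_k^{-\theta}\le\kappa(\theta)^{Mk}\,Y_0^{-\theta},\qquad Y_0>0.\tag{13}$$
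For $\varepsilon>0$, Markov's inequality yields
$$\mathbb P(Y_k\le e^{-\varepsilon k})\le Y_0^{-\theta}\exp\big(-k[\varepsilon\theta-M\log\kappa(\theta)]\big).$$
This is summable for small $\theta$. By the Borel–Cantelli lemma, (13) thus implies $\liminf_kY_k^{1/k}\ge1$ almost surely. Finally, $\|x_k\|^2\ge\|x_k\|_P^2=\rho(\frac12)^kY_k$. The upper bound follows from Proposition 1. ∎

In particular, suppose that some policy keeps the state bounded in probability, from every initial state and under every noise of intensity $s$. Then $\rho(s/2)\le1$.

### C. Attaining the Factor of Two

We now show that $\frac12$ cannot be replaced by a larger constant. For $c\in\mathbb R$, let $r_c=\sqrt{2+c^2}$. On the interval $[c-r_c,c+r_c]$, define the densities
$$w_c(t)=\frac{2}{\pi r_c^2}\sqrt{r_c^2-(t-c)^2},\qquad q_c(\xi)=\frac1{\pi(1+c\xi)\sqrt{r_c^2-(\xi-c)^2}}.\tag{14}$$
The first is a semicircle law. Since $(1+c^2)^2-c^2r_c^2=1$, the function $1+ct$ is positive on the whole interval.

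**Theorem 3.** *In (3), suppose that $M=1$, that $B_0$ has a right inverse $B_0^+$, and that $B_1=cB_0$ for some $c\in\mathbb R$. Let $\lambda$ be the spectral radius of $D=A_1-cA_0$. Then*
$$\rho(s)=\frac{s\lambda^2}{1+sc^2},\qquad \Gamma=\rho(\tfrac12)=\frac{\lambda^2}{2+c^2}.$$
*More precisely:*

*(i) Let $t_k$ be i.i.d. with density $w_c$. The policy*
$$u_k=-\frac{1}{1+ct_k}B_0^+(A_0+t_kA_1)x_k\tag{15}$$
*achieves $\limsup_k\|x_k\|^{2/k}\le\rho(\frac12)$ almost surely under every $\nu\in\mathcal N$. If $\rho(\frac12)<1$, it also keeps the state bounded in probability when an additive noise with bounded second moments is present.*

*(ii) The density $q_c$ has mean zero and variance one. If the $\xi_k$ are i.i.d. with this density, then for all $x_0$ outside a proper subspace, every policy has $\liminf_k\|x_k\|^{2/k}\ge\rho(\frac12)$ almost surely.*

*(iii) If $n=1$ and $J=x_N^2$, then $\mathcal J=V(\frac12)$ for every $N$.*

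*Proof.* The vector $z=A_0x+B_0u$ can be chosen freely, and $A_1x+B_1u=cz+Dx$. The minimum over $u$ of the left side of (5) is therefore $\frac{s}{1+sc^2}\|Dx\|_P^2$. If $D^\top PD\succeq rP$ with $0\ne P\succeq0$, iteration gives $r\le\lambda^2$. Equality is attained by $P\propto\operatorname{Re}(vv^*)$, where $v^*$ is a left eigenvector of $D$ for an eigenvalue of modulus $\lambda$. This proves the formula for $\rho(s)$.

(i) Substituting (15) into (3) gives
$$x_{k+1}=g_kDx_k,\qquad g_k=\frac{\xi_k-t_k}{1+ct_k}.$$
Conditionally on everything before the draw of $t_k$, the variables $t=t_k$ and $\xi=\xi_k$ are independent, with $\mathbb E\xi=0$ and $\mathbb E\xi^2\le1$. We claim that, under this conditioning,
$$\mathbb E\log|g_k|\le-\log r_c.\tag{16}$$

We first recall the potential $L(y)=\mathbb E\log|y-t|$. Write $t=c+r_c\cos\vartheta$, where $\vartheta$ has density $(1-\cos2\vartheta)/\pi$ on $[0,\pi]$. Every real $y$ has the form $y=c+\frac{r_c}2(\zeta+\zeta^{-1})$, where either $|\zeta|=1$, or $\zeta$ is real and $|\zeta|>1$. Integrating the Fourier series
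$$\log|y-t|=\log\frac{r_c|\zeta|}2-2\sum_{j\ge1}\frac{\operatorname{Re}\zeta^{-j}}{j}\cos j\vartheta$$
gives
$$L(y)=\log\frac{r_c|\zeta|}{2}+\frac12\operatorname{Re}\zeta^{-2}\ \le\ \log\frac{r_c}2-\frac12+\frac{(y-c)^2}{r_c^2}.\tag{17}$$
The inequality is an equality for $|\zeta|=1$. For real $\zeta$, it reduces to $2\log|\zeta|\le\sinh(2\log|\zeta|)$.

The bound in (17) is quadratic in $y$, so its expectation involves only two moments of $\xi$. Since $\mathbb E(\xi-c)^2\le1+c^2$,
$$\mathbb E\log|\xi-t|\le\log\frac{r_c}2+\frac{c^2}{2r_c^2}.$$
For $c\ne0$, the point $y=-1/c$ corresponds to $\zeta=-r_c/c$. The equality in (17) then gives
$$\mathbb E\log|1+ct|=\log\frac{r_c^2}2+\frac{c^2}{2r_c^2},$$
which also holds for $c=0$. Subtracting proves (16).

Let $X=\log(r_c|g_k|)$. The variable $t$ is bounded and has a bounded density, $1+ct$ is bounded away from zero, and $\mathbb E\xi^2\le1$. Hence $\mathbb Ee^{3|X|/4}$ is bounded by a constant depending only on $c$. From (16) and $e^y\le1+y+y^2e^{|y|}$, we obtain
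$$\mathbb E|g_k|^\eta\le r_c^{-\eta}(1+C\eta^2),\qquad0<\eta\le\tfrac12,$$
where $C$ depends only on $c$.

Given $\gamma>\lambda/r_c$, choose a norm $|\cdot|_*$ in which $D$ has operator norm less than $\gamma r_c$. For small $\eta$, we then have
$$\mathbb E|x_{k+1}|_*^\eta\le\gamma^\eta\,\mathbb E|x_k|_*^\eta .$$
Markov's inequality and the Borel–Cantelli lemma give $\limsup_k\|x_k\|^{1/k}\le\gamma$ almost surely. Since $|\cdot|_*^\eta$ is subadditive, an additive noise contributes only a bounded term to the last display. If $\gamma<1$, the $\eta$-th moments then stay bounded. This proves (i).

(ii) Apply Lemma 1 with $\alpha=c/r_c$ and $\beta=-\sqrt2/r_c$, so that $\xi=c-r_c\operatorname{Re}a$. The argument $\vartheta$ of $a$ has the Poisson density
$$\frac{1-\alpha^2}{2\pi(1+\alpha^2-2\alpha\cos\vartheta)}=\frac1{2\pi(1+c\xi)}.$$
A change of variables shows that $\xi$ has density $q_c$. With $\tau=0$, inequality (7) becomes
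$$\mathbb E|\zeta_0+\xi\zeta_1|^{-2\theta}\le\kappa(\theta)\Big(\frac{|\zeta_1-c\zeta_0|^2}{2+c^2}\Big)^{-\theta}.\tag{18}$$
We may assume $\lambda>0$. Take $\zeta_\ell=v^*(A_\ell x_k+B_\ell u_k)$. Then $|\zeta_1-c\zeta_0|=\lambda|v^*x_k|$ for every input. Thus $Y_k=\rho(\frac12)^{-k}|v^*x_k|^2$ satisfies (13) whenever $v^*x_0\ne0$. The conclusion follows as in Theorem 2.

(iii) Here (4) gives $V(s)=\rho(s)^Nx_0^2$. By (16), the policy (15) achieves $\exp\mathbb E\log J\le\rho(\frac12)^Nx_0^2$. Theorem 1 gives the reverse inequality. ∎

**Remark 3.** The policy (15) draws a guess $t_k$ of the next noise value, and applies the input that would cancel the state if the guess were right. The mean-square optimal policy has the same form, with $t_k$ frozen at the center $c$ of the semicircle.

If $\lambda>|c|$, put $s^\star=1/(\lambda^2-c^2)$. After rescaling, Proposition 1 and Theorem 3 show that at intensity $s$,
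$$\Gamma^{\rm d}<1\iff s<s^\star,\qquad\qquad \Gamma<1\iff s<2s^\star .$$

### D. Independent Actuator Noise

For a random scalar gain $B$, the Shannon control capacity of [12] is
$$C_{\rm sh}(B)=\sup_{d\in\mathbb R}\big(-\mathbb E\log|1+Bd|\big).$$
Its second-moment counterpart is $\frac12\log(1+\mathrm{SNR})$, where $\mathrm{SNR}=(\mathbb EB)^2/\operatorname{Var}B$.

**Corollary 2.** *Among all laws of $B$ with a given nonzero mean and a given finite positive variance,*
$$\min C_{\rm sh}(B)=\tfrac12\log(1+2\,\mathrm{SNR}).$$
*The minimum is attained by $B=(1+c\xi)\,\mathbb EB$, where $c=\mathrm{SNR}^{-1/2}$ and $\xi$ has density $q_c$.*

*Proof.* Rescale so that $B=1+c\xi$, with $\mathbb E\xi=0$ and $\mathbb E\xi^2=1$. For $d=-1/(1+ct)$, we have $|1+Bd|=c|\xi-t|/(1+ct)$. Averaging over $t$ with density $w_c$ and using (16) gives $C_{\rm sh}(B)\ge\log(r_c/c)$.

For the density $q_c$, apply (18) with $\zeta_0=1+d$ and $\zeta_1=cd$. Jensen's inequality and $\theta\to0$ give $\mathbb E\log|1+Bd|\ge\log(c/r_c)$ for every $d$. Finally, $r_c^2/c^2=1+2\,\mathrm{SNR}$. ∎

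The same i.i.d. law limits every plant of the form
$$x_{k+1}=Ax_k+\sum_{j=1}^m(1+c_j\xi_{k,j})\,b_ju_{k,j}+e_k.\tag{19}$$
Here $c_j\ne0$ and $\mathrm{SNR}_j=c_j^{-2}$. The additive noise $e_k$ is i.i.d., possibly zero, and independent of $\xi$. The proof is a volume argument in the spirit of the data-rate theorems [19].

**Theorem 4.** *Let the $\xi_{k,j}$ be independent with densities $q_{c_j}$. If the eigenvalues $\lambda_i$ of $A$ satisfy*
$$\prod_{i=1}^n\max\{1,|\lambda_i|^2\}>\prod_{j=1}^m(1+2\,\mathrm{SNR}_j),\tag{20}$$
*then no policy keeps the state of (19) bounded in probability from every initial state.*

*Proof.* Suppose that $A$ has $n'$ eigenvalues outside the closed unit disc. Choose a real $n'\times n$ matrix $W$ of full row rank with $WA=A'W$, where $A'$ has exactly these eigenvalues.

Run $n'+1$ copies $x^{(0)},\dots,x^{(n')}$ of the closed loop with the same noises and the same controller draws. Let $X_k$ be the square matrix with columns $W(x_k^{(i)}-x_k^{(0)})$. Choose the initial states so that $X_0=I$. The additive noise cancels, and
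$$X_{k+1}=A'X_k+\sum_{j=1}^m(1+c_j\xi_{k,j})\,Wb_jU_{k,j}.$$
Here $U_{k,j}$ is a row vector of input differences, which is fixed before $\xi_k$ is drawn.

Each term of the sum has rank at most one. Hence $\det X_{k+1}$ is affine in each $\xi_{k,j}$ separately. It equals $\det A'\det X_k$ when $\xi_{k,j}=-1/c_j$ for all $j$. For an affine function $\phi$, inequality (18) reads
$$\mathbb E|\phi(\xi_{k,j})|^{-2\theta}\le\kappa(\theta)(1+2\,\mathrm{SNR}_j)^\theta\,|\phi(-1/c_j)|^{-2\theta}.$$
Apply this successively for $j=1,\dots,m$. Let $\gamma>1$ be the ratio of the two sides of (20). Then $Y_k=\gamma^{-k}|\det X_k|^2$ satisfies (13) with $M=m$, so $|\det X_k|\to\infty$ almost surely. This is impossible if every copy is bounded in probability. ∎

For $m=1$ and a stabilizable pair $(A,b_1)$, mean-square stabilization is possible exactly when the left side of (20) is less than $1+\mathrm{SNR}$ [10]. Thus, for all such plants, an i.i.d. noise already limits the gain to a factor of two.

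## IV. Examples

All values in this section are obtained in closed form.

**Example 1 (The full gain).** Consider $x_{k+1}=1.6x_k+(1+\xi_k)u_k$. Here $c=1$ and $\rho(1)=1.28$. By Proposition 1, every deterministic policy diverges under some noise in $\mathcal N$. Now take $u_k=-1.6x_k/(1+t_k)$, with $t_k$ drawn from the semicircle law on $[1-\sqrt3,1+\sqrt3]$. Under every noise in $\mathcal N$, this policy gives
$$\limsup_k|x_k|^{2/k}\le2.56/3\approx0.853\quad\text{almost surely}.$$

More generally, consider
$$x_{k+1}=\big(x_{k,2},\dots,x_{k,n},\ ax_{k,1}+(1+c\xi_k)u_k\big),\qquad |a|>1,\ c\ne0.$$
This system consists of $n$ interleaved scalar plants. The scalar policy (15) stabilizes it whenever $a^2<1+2\,\mathrm{SNR}$. The left side of (20) equals $a^2$, so Theorem 4 is sharp for $m=1$ in every state dimension.

**Example 2 (No gain).** Identify $\mathbb R^2$ with $\mathbb C$, and let
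$$x_{k+1}=u_k+(\xi_{k,1}+i\xi_{k,2})x_k,\qquad u_k\in\mathbb C .$$
Then $\rho(s)=2s$. Take $\xi_{k,1}+i\xi_{k,2}=\sqrt2\,\bar\omega_k$, with $\omega_k$ i.i.d. and uniform on the unit circle. This noise belongs to $\mathcal N$, and $|x_{k+1}|=|\sqrt2x_k+\omega_ku_k|$. By (7) with $\alpha=\zeta_1=0$, the sequence $Y_k=2^{-k}|x_k|^2$ satisfies (13) for $x_0\ne0$. Hence $\Gamma=\rho(1)$. Both ends of the interval in Theorem 2 therefore occur, even among fully actuated systems.

**Example 3 (I.i.d. noise is not enough in general).** Fix an integer $L\ge1$. Let the list $\varepsilon_1,\dots,\varepsilon_n$ contain each of $2^{-j}$ and $-2^{-j}$ exactly $4^j$ times, for $j=1,\dots,L$. Consider the uncontrolled system
$$x_{k+1,i+1}=e^{-L/(2n)}(1+\varepsilon_i\xi_k)\,x_{k,i},\qquad i\bmod n .$$
Under centered i.i.d. noise of variance one, $\mathbb E\|x_k\|^2$ is multiplied every $n$ steps by
$$e^{-L}\prod_{j=1}^L(1+4^{-j})^{2\cdot4^j}>1 .$$
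Thus $\rho(1)>1$.

On the other hand, $\log|1-y|\le0$ for $0\le y\le1$, and $\log|1-y|\le\sqrt y$ for $y>1$. Hence, for every real $\xi$,
$$\sum_{i=1}^n\log|1+\varepsilon_i\xi|=\sum_{j=1}^L4^j\log|1-4^{-j}\xi^2|\le\sum_{j\ge1:\,2^j<|\xi|}2^j|\xi|\le2\xi^2 .$$
By the strong law of large numbers, the state decays exponentially almost surely under every i.i.d. noise with $\mathbb E\xi^2<L/4$. Since $L$ is arbitrary, Theorem 2 would fail with any universal positive constant in place of $\frac12$ if only i.i.d. noise were allowed.

## V. Conclusion

We have bounded the conservatism of covariance-based design when only two conditional moments of the noise are known and the noise law may depend on the past. In geometric mean cost and in almost sure growth rate, no policy can guarantee more than the mean-square optimum at half the noise covariance. For fully actuated systems with one noise source and proportional input matrices, a semicircle-randomized gain attains this growth rate, and an explicit i.i.d. noise is least favorable.

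For a general system, our results place $\Gamma$ between two computable numbers but do not determine it. It remains open to characterize the systems that benefit from randomization, and to find the optimal constant when the geometric mean is replaced by a small positive moment.
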